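# Are Normalizing Flows Provably Better than Gaussians?

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference fits a distribution to a posterior by stochastic gradient descent (SGD) on the KL divergence. Its convergence theory covers Gaussians and other simple families, whose error can stay proportional to the dimension $d$ however long one trains. Normalizing flows are meant to remove this floor, but they make the objective non-convex, and it is not clear that training one even matches a Gaussian. For log-concave posteriors, we prove that an autoregressive flow of any depth with a gated skip connection has no stationary point worse than the best Gaussian. SGD reaches this level at rate $O(1/\sqrt N)$, however the hidden weights are updated. With a polynomial skip connection, the floor disappears: for every posterior with condition number $\kappa$, SGD attains KL divergence $\epsilon d$ in $d^{\tilde O((\kappa/\epsilon)^{3/2})}$ steps. Finally, we show that any method which outputs a standalone approximation of this accuracy needs $d^{\tilde\Omega(\epsilon^{-1/4})}$ gradient evaluations. An exponent polynomial in $1/\epsilon$ is therefore both sufficient and necessary.

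## 1 Introduction

Variational inference (VI) approximates a posterior $\pi\propto e^{-U}$ on $\mathbb R^d$ by a tractable distribution $q$, chosen to minimize $\mathrm{KL}(q\|\pi)$. In its usual black-box form, $q$ is the law of $T(z)$ for a standard Gaussian $z$, and the map $T$ is trained by SGD using gradients of $U$ (Titsias and Lázaro-Gredilla, 2014; Kucukelbir et al., 2017). The classical choice
$$T(z)=m+Lz$$
gives a Gaussian. A normalizing flow replaces it with a deep invertible network (Rezende and Mohamed, 2015; Kingma et al., 2016).

Optimization theory has not kept up with this change. For smooth log-concave posteriors, SGD is known to find the best Gaussian (Domke et al., 2023; Kim et al., 2023). These analyses are restricted to location-scale families, whose best member can have error $\Omega(d)$ even when $\pi$ is well conditioned. For flows, this leaves two basic questions open. Does training do at least as well as a Gaussian, despite the non-convexity? And can it remove the $\Omega(d)$ floor at a cost polynomial in $d$?

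Our starting point is an idea of Shamir (2018), who compared residual networks with linear predictors. He found a direction in parameter space whose effect on the output is exactly the difference between the network and the comparator. Convexity in the output then bounds the suboptimality by the derivative in this direction. The hidden weights play no role, so with a skip connection to the output they can be treated as the adversary in an online learning problem.

In VI the loss also involves the Jacobian determinant of the network. We show that the idea survives for autoregressive flows, and use it to answer both questions:

- With a gated skip connection, every stationary point is at least as good as every flow the skip connection can express, including the best Gaussian.
- SGD attains this level, with no bound on the depth of the network or on its derivatives.
- A skip connection of polynomial degree $k$ approximates *every* well-conditioned posterior to error $\tilde O(\kappa d/k^{2/3})$. The proof applies the same identity to the exact transport map. Thus SGD achieves any fixed error per coordinate in time polynomial in $d$.
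- For any algorithm, the degree of this polynomial running time must grow as a power of $1/\epsilon$.

These results have three limitations. The flow must use a single variable order, which excludes permutations between layers. The accuracy guarantee comes from the skip connection: we show that the deep branch does no harm, but not how much it helps. And the powers of $1/\epsilon$ in our upper and lower bounds differ.

Sec. 2 gives the setting and Sec. 3 treats stationary points. Sec. 4 shows what goes wrong under a common alternative parameterization. Sec. 5 analyzes SGD, and Sec. 6 gives the accuracy guarantee and the lower bound. Proofs are collected in Sec. 7.

### Related Work

Guarantees for Gaussian VI include Lambert et al. (2022), Diao et al. (2023), Domke et al. (2023) and Kim et al. (2023). Recent work studies acceleration and last iterates for the same family (Park et al., 2026; Vaidyan et al., 2026). The closest result for a non-Gaussian family is due to Jiang et al. (2024), who compute the best product distribution by optimizing over a cone of coordinatewise maps. Product distributions also have an $\Omega(d)$ floor. Shah et al. (2022) analyze very wide one-hidden-layer flows trained on samples, which is a different objective. We know of no earlier global guarantee for VI with deep flows.

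Inference with triangular polynomial maps goes back to El Moselhy and Marzouk (2012). The convexity of the objective in the map, for log-concave targets, is known (Kim et al., 2013; Marzouk et al., 2016). Sum-of-squares flows are due to Jaini et al. (2019), and gated residual connections appear in the flows of De Cao et al. (2019). Existing approximation rates for triangular maps depend on the dimension, or assume that the influence of the coordinates decays (Zech and Marzouk, 2022). Lee et al. (2021) prove that well-conditioned coupling flows are universal for log-concave targets, without a training guarantee.

Our Lemma 3 is a form of the identity behind Talagrand's (1996) inequality; see Bogachev et al. (2005). Deriving Sobolev bounds on transport maps from such identities is an idea of Kolesnikov (2013), and Kolesnikov and Röckner (2014) give related bounds for triangular maps. Lemma 5 follows the complex-analytic method of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020). The lower bound combines a spherical spin-glass potential with a standard conditioning argument for adaptive Gaussian measurements.

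## 2 Setting and Preliminaries

Throughout, $z\sim\gamma=N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_p=(\mathbb E\|f(z)\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

**Assumption 1.** $U$ is twice continuously differentiable, $e^{-U}$ is integrable, $0\preceq\nabla^2U\preceq I$, and $\|\nabla U(0)\|\le\sqrt d$.

Any smooth log-concave posterior takes this form after rescaling and approximate centering. We call $\pi$ *$\kappa$-conditioned* if also $\nabla^2U\succeq I/\kappa$. In Secs. 3 and 5 we allow $\kappa=\infty$.

A measurable map $H:\mathbb R^d\to\mathbb R^d$ is *triangular* if each $H_i$ depends only on $z_{\le i}$ and is locally Lipschitz in $z_i$. Write $D_iH=\partial H_i/\partial z_i$. A triangular map is *monotone* if $\|H\|_2<\infty$ and each $H_i$ is nondecreasing in $z_i$. In this case Gaussian integration by parts gives
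$$\mathbb E[D_iH]=\mathbb E[z_iH_i]<\infty. \tag{1}$$
A *flow* is a monotone map $T$ with all $D_iT$ bounded away from zero. A flow is a bijection, and we write $\mathrm{KL}(T)$ for the KL divergence from the law of $T(z)$ to $\pi$. Changing variables one coordinate at a time gives
$$\mathrm{KL}(T)=\mathbb E\,\ell(T;z)+\text{const},\qquad \ell(T;z)=U(T(z))-\sum_i\log D_iT(z).$$

We study flows of the form
$$T_{w,u,\theta}(z)=\tfrac12z+\Phi_\theta(z)\,w+u^2\odot g_\theta(z), \tag{2}$$
where the square and the product $\odot$ are entrywise. The three trainable parts are as follows.

- The *deep branch* $g_\theta$ is any monotone map, with $\theta$ in an arbitrary parameter set $\Theta$. For example, it may be a stack of any number of affine, spline or neural autoregressive layers with a common variable order.
- The *gate* $u$ ranges over $[-1,1]^d$.
- The columns of the matrix $\Phi_\theta(z)$ are triangular maps. The vector $w$ ranges over a closed convex set $\mathcal W$ on which $\Phi_\theta w$ is monotone.

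Thus $D_iT_{w,u,\theta}\ge\frac12$. Let $\Phi_\theta'$ be the matrix whose $i$-th row is the $z_i$-derivative of the $i$-th row of $\Phi_\theta$.

**Assumption 2.** For some $B\ge1$ and all $\theta\in\Theta$, the norms $\|\Phi_\theta\|_4$, $\|\Phi'_\theta\|_2$ and $\|g_\theta\|_4$ are at most $B$.

For the deep branch this restricts only the size of the output. Ending the branch with an entrywise $\tanh$ enforces it.

The *skip family* $\mathcal S$ consists of the flows $\frac12z+\Phi_\theta w$ for those $w\in\mathcal W$ such that $\Phi_\theta w$ does not depend on $\theta$. The basic example is the *linear skip connection*
$$\tfrac12z+\Phi(z)w=m+Lz,$$
where $L$ is lower triangular with diagonal entries at least $\frac12$. This family contains the best Gaussian $N(m,\Sigma)$. Indeed, the optimality condition $\Sigma^{-1}=\mathbb E_{N(m,\Sigma)}\nabla^2U$ gives $\Sigma\succeq I$, so the Cholesky factor has diagonal entries at least $1$ (see Domke, 2020).

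**Remark 1 (Location-only flows).** We may also add to each output $i$ a linear combination of trainable deep features of $z_{<i}$, by including them in $\Phi_\theta$. With $g_\theta=0$, this is the location-only inverse autoregressive flow with direct input-output connections. That architecture is therefore covered without a gate.

Our objective is $F(w,u,\theta)=\mathrm{KL}(T_{w,u,\theta})$. It is non-convex, and it need not be continuous in $\theta$. We write $\nabla\ell$ for the gradient of $\ell(T_{w,u,\theta};z)$ in $(w,u)$, and set $\nabla F=\mathbb E\nabla\ell$. By Lemma 2 below, $\nabla F$ gives the derivative of $F$ along every feasible segment with $\theta$ fixed.

**Definition 1.** A point $(w,u,\theta)$ is *$\delta$-stationary* if for all $w'\in\mathcal W$ and $u'\in[-1,1]^d$,
$$\langle\nabla F,(w'-w,u'-u)\rangle\ge-\delta\,\|(w'-w,u'-u)\|.$$

Every local minimum of $F$ is $0$-stationary.

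## 3 Competitiveness with Gaussians

Our first result shows that $F$ has no stationary points above the level of the skip family.

**Theorem 1.** *Let $(w,u,\theta)$ be $\delta$-stationary, and let $T=T_{w,u,\theta}$. For every $S=\frac12z+\Phi_\theta w^*\in\mathcal S$,*
$$\mathrm{KL}(T)\le\mathrm{KL}(S)-\frac1{2\kappa}\|T-S\|_2^2+\delta\sqrt{\|w-w^*\|^2+d/4}.$$

The middle term says that any departure from $S$ is paid for by a lower objective value. Taking $S$ to be the best Gaussian gives the following.

**Corollary 1.** *With a linear skip connection, every local minimum of $F$ satisfies*
$$F(w,u,\theta)\le\min_{q\ \mathrm{Gaussian}}\mathrm{KL}(q\|\pi).$$
*If $\kappa<\infty$, the inequality is strict unless the flow outputs the best Gaussian itself.*

## 4 Effect of the Parameterization

One might expect Corollary 1 to hold for any flow that contains the Gaussians and has direct input-output connections. It fails for the usual inverse autoregressive layer (Kingma et al., 2016),
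$$T_i(z)=a_i(z_{<i})+e^{s_i(z_{<i})}z_i,$$
even when $a_i$ and $s_i$ are linear in the parameters and the target is Gaussian.

**Example 1.** Let $d=3$ and fix $\omega>0$. Let every $a_i$ and $s_i$ be a trainable affine function, and add to $a_3$ a trainable multiple of $e^{\omega z_1}z_2$. This family contains all Gaussians. Take
$$U(x)=\tfrac12\left(x_1^2+x_2^2+(x_3-\beta x_2)^2\right).$$
Rescaling $x$ enforces Assumption 1 and preserves the family. A direct calculation gives
$$\mathrm{KL}(T)=\sum_{i=1}^3\mathbb E\left[\tfrac12e^{2s_i}-s_i-\tfrac12\right]+\tfrac12\mathbb E\left[a_1^2+a_2^2+(a_3-\beta T_2)^2\right].$$

Write $s_2=b+vz_1$. Let $\Gamma(v)$ be the squared $L^2$ distance from $e^{vz_1}$ to $\mathrm{span}\{1,e^{\omega z_1}\}$. For fixed $b,v$, the minimum over the other parameters is attained at $s_1=s_3=a_1=a_2=0$, with $a_3$ the projection of $\beta T_2$. Its value is $\frac12e^{2b}(e^{2v^2}+\beta^2\Gamma(v))-b-\frac12$. Minimizing over $b$ leaves
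$$K(v)=\tfrac12\log\left(e^{2v^2}+\beta^2\Gamma(v)\right).$$

We have $K(v)\ge v^2$ and $K(\omega)=\omega^2$. Since $\Gamma(\omega/2)>0$, we also have $K(\omega/2)>\omega^2$ for large $\beta$. Hence the objective attains its minimum over the open set $\{v>\omega/2\}$. This is a local minimum with value at least $\omega^2/4$, which is arbitrarily large, while the best Gaussian has value $0$.

The difficulty is that moving $s_2$ along a straight line does not move the map along one. If the same layer is used as $g_\theta$ in Eq. (2), with a linear skip connection, Corollary 1 rules out such minima.

## 5 Success of SGD

We now turn from the landscape to the algorithm. Start from any feasible $(w_1,u_1,\theta_1)$, and write $T_t=T_{w_t,u_t,\theta_t}$. For $t=1,\dots,N$:

1. Draw a fresh $z_t\sim\gamma$ and set
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta\nabla_w\ell(T_t;z_t)\big),\qquad u_{t+1}=\Pi_{[-1,1]^d}\big(u_t-\eta\nabla_u\ell(T_t;z_t)\big),$$
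where $\Pi$ is Euclidean projection.
2. Choose $\theta_{t+1}\in\Theta$ by any rule that does not look at future samples.

With a projected gradient step in item 2, this is projected SGD on all parameters with the standard reparameterization gradient. It uses one gradient of $U$ per step.

**Theorem 2.** *Suppose $\|w\|\le R$ on $\mathcal W$, where $R\ge\sqrt d$, and let $\eta=1/(4B^2\sqrt N)$. Then*
$$\frac1N\sum_{t=1}^N\mathbb E\,\mathrm{KL}(T_t)\le\inf_{S\in\mathcal S}\mathrm{KL}(S)+\frac{20R^2B^2}{\sqrt N}.$$

The bound applies to a uniformly random iterate and, by convexity of KL, to the uniform mixture of the iterates. The rate $1/\sqrt N$ is the one Domke et al. (2023) obtain for Gaussians without strong log-concavity.

The loss contains the derivatives $D_ig_\theta$, which can be huge in a deep network, yet the bound does not depend on them. This is why the gate is squared. With a linear gate, the gradient variance at a closed gate involves $\mathbb E(D_ig_\theta)^2$. With a squared gate it involves only $\mathbb E D_ig_\theta$, which Eq. (1) controls.

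## 6 Going Below the Gaussian Error Floor

We first record the floor. Let $\nu$ be a $\kappa$-conditioned law on $\mathbb R^2$ that is neither Gaussian nor a product, and let $\pi=\nu^{\otimes d/2}$. Both families are closed under limits in total variation, so by Pinsker's inequality each has KL distance at least some $c_\nu>0$ from $\nu$. Moreover, $\mathrm{KL}(q\|\pi)$ is at least the sum of the divergences of the pair marginals. Hence every Gaussian and every product distribution has error at least $c_\nu d/2$.

To do better, we enrich the skip connection. Let $h_i(z)$ be the vector of orthonormal Hermite polynomials in $z_{\le i}$ of total degree at most $k$. Let $\mathcal I_i[f]$ be the antiderivative of $f$ in $z_i$ whose average over $z_i$ is zero. The *degree-$k$ skip connection* is
$$(\Phi(z)w)_i=a_i(z_{<i})+\mathcal I_i\big[h_i^\top Q_ih_i\big],\qquad \deg a_i\le k,\quad Q_i\succeq0.$$
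Here $w$ lists the Hermite coefficients of the polynomials $a_i$ and the entries of the matrices $Q_i$. The map is monotone and linear in $w$, and it includes the linear skip connection.

**Theorem 3.** *For every $\kappa$-conditioned $\pi$ and every $k\ge2$, the degree-$k$ skip family contains a flow $S$ with $\|w\|\le4\kappa\sqrt d$ and*
$$\mathrm{KL}(S)\le60\,\kappa\,d\left(\frac{\log k}{k}\right)^{2/3}.$$

The degree needed for a given error per coordinate does not depend on $d$. No sparsity or higher smoothness of $U$ is assumed. Together with Theorem 2, this gives our main result.

**Corollary 2.** *Let $\epsilon\in(0,1]$ and $1\le\kappa<\infty$. There is a degree $k=O\big((\kappa/\epsilon)^{3/2}\log(2\kappa/\epsilon)\big)$ for which the following holds. Use the degree-$k$ skip connection, restricted to $\|w\|\le4\kappa\sqrt d$, and any deep branch with $\|g_\theta\|_4\le B_0$, where $B_0\ge1$. Then for every $\kappa$-conditioned $\pi$ and every initialization, $N=B_0^4(2d)^{O(k)}$ steps of SGD give*
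$$\frac1N\sum_{t=1}^N\mathbb E\,\mathrm{KL}(T_t)\le\epsilon d.$$

Apart from the deep branch and the gradient of $U$, a step only needs linear algebra in dimension $(2d)^{O(k)}$. The projection onto $\mathcal W$ clips the negative eigenvalues of the $Q_i$ and then rescales $w$.

Each iterate has an exact density and an exact sampler. By Talagrand's inequality, KL divergence $\epsilon d$ implies a coupling with $\pi$ whose mean squared error per coordinate is at most $2\kappa\epsilon$. For fixed $d$, letting $\epsilon\to0$ gives convergence to the posterior itself.

It is natural to ask whether a better family or algorithm could run in time $\mathrm{poly}(d,1/\epsilon)$. The next theorem rules this out. It applies to any randomized algorithm that makes $N$ adaptive queries $x\mapsto(U(x),\nabla U(x))$ and then outputs a distribution $q$ with no further access to $U$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge2$ and $d\ge8k^2$. For any such algorithm with $N\le c\lfloor d/k\rfloor^k/(kd)$, there is a $3$-conditioned $\pi$ on which, with probability at least $1/3$,*
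$$\mathrm{KL}(q\|\pi)\ge\frac{c\,d}{k^4\log k}.$$

For small fixed $\epsilon$ and large $d$, expected error $\epsilon d$ thus requires $d^{\tilde\Omega(\epsilon^{-1/4})}$ queries. So for fixed $\kappa\ge3$, the query complexity of VI at this accuracy is $d^{(1/\epsilon)^{\Theta(1)}}$. Markov chain samplers need only polynomially many queries per sample (Dwivedi et al., 2019). They escape the bound because they query $U$ again for each sample.

## 7 Proofs

### 7.1 Proof of Theorem 1

Let $\psi(r)=r-1-\log r\ge0$. For flows $S,T$, define the function of $z$
$$\Delta(S,T)=U(S)-U(T)-\langle\nabla U(T),S-T\rangle+\sum_i\psi\left(\frac{D_iS}{D_iT}\right).$$
Its first three terms sum to a value between $\frac1{2\kappa}\|S-T\|^2$ and $\frac12\|S-T\|^2$. Expanding the definitions gives
$$\langle\nabla U(T),T-S\rangle-\sum_i\frac{D_iT-D_iS}{D_iT}=\ell(T;z)-\ell(S;z)+\Delta(S,T). \tag{3}$$

The following is our counterpart of Lemma 1 in Shamir (2018).

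**Lemma 1.** *Let $T=T_{w,u,\theta}$, let $S=\frac12z+\Phi_\theta w^*\in\mathcal S$, and set $G=(w-w^*,\,u/2)$. For almost every $z$,*
$$\langle G,\nabla\ell(T;z)\rangle\ge\ell(T;z)-\ell(S;z)+\frac1{2\kappa}\|T(z)-S(z)\|^2.$$

*Proof.* The derivative of $T(z)$ in the parameter direction $G$ is
$$\Phi_\theta(z)(w-w^*)+u^2\odot g_\theta(z)=T(z)-S(z).$$
Likewise, the derivative of $D_iT$ is $D_iT-D_iS$. By the chain rule, $\langle G,\nabla\ell\rangle$ is the left side of Eq. (3). The lower bound on $\Delta$ finishes the proof. ∎

**Lemma 2.** *Fix $\theta$ and $R\ge\sqrt d$. Uniformly over feasible $(w,u)$ with $\|w\|\le R$, the norms $\|\nabla_w\ell\|$ and $\|\nabla_u\ell\|$ are bounded by functions of $z$ with $L^2$ norms at most $6RB^2$ and $10RB^2$, respectively.*

*Proof.* We drop the subscript $\theta$. By Assumption 1,
$$\|\nabla U(T(z))\|\le M(z):=\sqrt d+\tfrac12\|z\|+R\|\Phi(z)\|+\|g(z)\|.$$
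Since $\|z\|_4\le2\sqrt d$, we have $\|M\|_4\le4RB$.

The gradient in $w$ is $\Phi^\top\nabla U(T)-\Phi'^\top(1/D_iT)_{i\le d}$. Its norm is at most $\|\Phi\|M+2\sqrt d\,\|\Phi'\|$, which has $L^2$ norm at most $6RB^2$ by Hölder's inequality.

For the gate,
$$\frac{\partial\ell}{\partial u_i}=2u_ig_i\,\partial_iU(T)-\frac{2u_iD_ig}{D_iT}.$$
Since $(D_iT)^2\ge(\frac12+u_i^2D_ig)^2\ge2u_i^2D_ig$, the square of the last term is at most $2D_ig$. Hence
$$\|\nabla_u\ell\|\le2\|g\|M+\Big(2\sum_iD_ig\Big)^{1/2}.$$
By Eq. (1), $\sum_i\mathbb ED_ig=\mathbb E\langle z,g\rangle\le RB$. So the right side has $L^2$ norm at most $8RB^2+\sqrt{2RB}\le10RB^2$. ∎

Lemma 2 and dominated convergence justify differentiating under the expectation along feasible segments.

To prove the theorem, apply Definition 1 with $(w',u')=(w^*,u/2)$. Then $(w'-w,u'-u)=-G$, so
$$\langle\nabla F,G\rangle\le\delta\|G\|\le\delta\sqrt{\|w-w^*\|^2+d/4}.$$
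Taking expectations in Lemma 1 gives the result. ∎

### 7.2 Proof of Theorem 2

Following the online learning reduction of Shamir (2018), we first argue for a fixed sequence $(z_t,\theta_t)$. Fix $S\in\mathcal S$ with parameter $w^*$, and let
$$\Psi_t=\tfrac12\|w_t-w^*\|^2+\tfrac14\|u_t\|^2.$$
The losses are not convex in $u$, but the gradient of this potential is exactly the direction $G$ of Lemma 1. The two projections are nonexpansive, and they fix $w^*$ and $0$. Therefore
$$\Psi_{t+1}\le\Psi_t-\eta\big(\ell(T_t;z_t)-\ell(S;z_t)\big)+\eta^2\left(\tfrac12\|\nabla_w\ell(T_t;z_t)\|^2+\tfrac14\|\nabla_u\ell(T_t;z_t)\|^2\right).$$
The same $S$ appears at every step, because it does not depend on $\theta_t$.

Now take expectations. Since $z_t$ is independent of $T_t$, the loss difference has mean $\mathbb E\,\mathrm{KL}(T_t)-\mathrm{KL}(S)$. By Lemma 2, the last term has mean at most $43\eta^2R^2B^4$. We also have $\Psi_1\le\frac94R^2$ and $\Psi_{N+1}\ge0$. Summing over $t$ gives
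$$\frac1N\sum_{t=1}^N\mathbb E\,\mathrm{KL}(T_t)-\mathrm{KL}(S)\le\frac{9R^2}{4\eta N}+43\eta R^2B^4\le\frac{20R^2B^2}{\sqrt N}.\qquad∎$$

### 7.3 Proof of Theorem 3

Let $T^*$ be the Knothe–Rosenblatt map from $\gamma$ to $\pi$. That is, $z_i\mapsto T^*_i(z)$ is the increasing map that carries $N(0,1)$ to the conditional law of $x_i$ given $x_{<i}=T^*_{<i}(z)$. Put $\tau_i=D_iT^*$.

This conditional law has density proportional to $e^{-V}$, where $V(x_i)=-\log\int e^{-U}dx_{>i}$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this to $e^{-U+x_i^2/(2\kappa)}$ gives $V''\ge1/\kappa$. Differentiating under the integral gives
$$V''=\mathbb E_\pi[\partial_i^2U\mid x_{\le i}]-\mathrm{Var}_\pi(\partial_iU\mid x_{\le i})\le1.$$

We use Caffarelli's (2000) theorem in one dimension: if $V_1''\le\alpha_1$ and $V_2''\ge\alpha_2>0$, then the increasing map from the density $e^{-V_1}$ to the density $e^{-V_2}$ is $\sqrt{\alpha_1/\alpha_2}$-Lipschitz. Applying it in both directions yields
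$$1\le\tau_i\le\sqrt\kappa. \tag{4}$$

Next, $\mathbb E_\pi\langle\nabla U(x),x\rangle=d$ by integration by parts, while $\langle\nabla U(x),x\rangle\ge\|x\|^2/\kappa-\sqrt d\,\|x\|$. It follows that
$$\|T^*\|_2\le2\kappa\sqrt d. \tag{5}$$
In particular, $T^*$ is a flow, and $\mathrm{KL}(T^*)=0$.

**Lemma 3.** *Every flow $S$ satisfies $\mathrm{KL}(S)=\mathbb E\,\Delta(S,T^*)$.*

*Proof.* Let $H$ be monotone, and set $\tilde H_i=H_i\circ(T^*)^{-1}$. Fixing $x_{<i}$ fixes $z_{<i}$, so $\partial\tilde H_i/\partial x_i=D_iH/\tau_i$.

The product of $\tilde H_i$ with the density of $\pi$ is Lebesgue integrable, and so is its $x_i$-derivative. This holds because $H$ and $\nabla U(T^*)$ are in $L^2$, and $D_iH/\tau_i$ is in $L^1$ by Eqs. (1) and (4). The derivative therefore integrates to zero, which means that
$$\mathbb E[\partial_iU(T^*)H_i]=\mathbb E[D_iH/\tau_i].$$
Apply this with $H=T^*$ and with $H=S$. It shows that the left side of Eq. (3) has mean zero when $T=T^*$. The right side has mean $-\mathrm{KL}(S)+\mathbb E\Delta(S,T^*)$. ∎

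For $f\in L^2(\gamma)$, let $f^{(j)}$ be its Hermite component of degree $j$. Define
$$\mathcal E(f)=\sum_jj\,\|f^{(j)}\|_2^2,\qquad P_\lambda f=\sum_j\lambda^jf^{(j)}\quad(\lambda\in\mathbb C,\ |\lambda|\le1).$$
Let $f_i=\sqrt{\tau_i-1/2}$, so that $0\le f_i\le\kappa^{1/4}$.

**Lemma 4.** *We have $\sum_i\mathcal E(T_i^*)\le\kappa d$ and $\sum_i\mathcal E(f_i)\le\sqrt\kappa\,d/2$.*

*Proof.* Let $\rho=e^{-t}$ with $t>0$, and let $z'=\rho z+\sqrt{1-\rho^2}\,\xi$ for an independent $\xi\sim\gamma$. For almost every $\xi$, the map $S_\xi(z)=T^*(z')$ is a flow with $D_iS_\xi=\rho\,\tau_i(z')$. KL divergence is invariant under the bijection $T^*$, so
$$\mathbb E_\xi\mathrm{KL}(S_\xi)=\mathbb E_\xi\,\mathrm{KL}\big(N(\sqrt{1-\rho^2}\,\xi,\rho^2I)\,\big\|\,\gamma\big)=dt.$$
Write $\tau_i'=\tau_i(z')$. By Lemma 3,
$$\frac1{2\kappa}\mathbb E\|T^*(z')-T^*(z)\|^2+\sum_i\mathbb E\,\psi(\rho\tau_i'/\tau_i)\le dt. \tag{6}$$

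The pair $(z,z')$ is exchangeable. Hence $\log(\tau_i'/\tau_i)$ has mean zero, and $\tau_i'/\tau_i$ has the same mean as its inverse. This gives
$$\mathbb E\,\psi(\rho\tau_i'/\tau_i)=\psi(\rho)+\frac\rho2\,\mathbb E\frac{(\tau_i'-\tau_i)^2}{\tau_i\tau_i'}.$$
Since $f_i^2\ge\tau_i/2$, we have $(f_i(z)+f_i(z'))^2\ge2\sqrt{\tau_i\tau_i'}$. Together with Eq. (4), this gives
$$(f_i(z')-f_i(z))^2\le\frac{(\tau_i'-\tau_i)^2}{2\sqrt{\tau_i\tau_i'}}\le\frac{\sqrt\kappa}2\cdot\frac{(\tau_i'-\tau_i)^2}{\tau_i\tau_i'}.$$
Thus Eq. (6) implies
$$\mathbb E\|T^*(z')-T^*(z)\|^2\le2\kappa dt,\qquad\sum_i\mathbb E(f_i(z')-f_i(z))^2\le\sqrt\kappa\,dt/\rho.$$

Every $f\in L^2$ satisfies $\mathbb E(f(z')-f(z))^2=2\sum_j(1-e^{-jt})\|f^{(j)}\|_2^2$. Divide by $2t$, let $t\to0$, and apply Fatou's lemma. ∎

We will approximate $f_i^2$ in $L^2$ by the square of a polynomial. This requires control of the polynomial in $L^4$, which Hermite truncation does not provide. The next lemma does.

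**Lemma 5.** *For every $k\ge2$ there is a $\rho\in(0,1)$ with $1-\rho\le2(2\log k/k)^{2/3}$ and the following property. In any dimension, every real $f\in L^4(\gamma)$ admits a real polynomial $p$ of degree at most $k$ with $\|p-P_\rho f\|_4\le\|f\|_4/k$.*

*Proof.* We use complex hypercontractivity (Weissler, 1979; Epperson, 1989): in any dimension, $\|P_\lambda f\|_4\le\|f\|_4$ whenever $|\lambda\pm\mathrm i/\sqrt3|\le2/\sqrt3$ for both signs. The interior of this lens is the set where $|\arg\frac{1-\lambda}{1+\lambda}|<\pi/3$.

Define $\varphi$ on the open unit disc by
$$\frac{1-\varphi(\zeta)}{1+\varphi(\zeta)}=\left(\frac{1-\zeta}{1+\zeta}\right)^{2/3}.$$
Then $\varphi$ is holomorphic, takes values in the lens, is real on the real axis, and satisfies $\varphi(0)=0$. Expand the $L^2$-valued holomorphic function
$$P_{\varphi(\zeta)}f=\sum_j\zeta^jc_j.$$
Because $\varphi(0)=0$, each $c_j$ is a real linear combination of $f^{(0)},\dots,f^{(j)}$. It is therefore a polynomial of degree at most $j$. Cauchy's formula on circles of radius tending to $1$, together with Minkowski's inequality, gives $\|c_j\|_4\le\|f\|_4$.

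Set $r=1-2\log k/k\in(0,1)$, $\rho=\varphi(r)$ and $p=\sum_{j\le k}r^jc_j$. Then $1-\rho\le2(1-r)^{2/3}$. Since $r^k\le k^{-2}$,
$$\|p-P_\rho f\|_4\le\frac{r^{k+1}}{1-r}\|f\|_4\le\frac{\|f\|_4}k.\qquad∎$$

We can now build $S$. Apply Lemma 5 to $f_i$, as a function of $z_{\le i}$, to obtain $p_i$. Since $(1-\rho^j)^2\le j(1-\rho)$, we have $\|P_\rho f_i-f_i\|_2^2\le(1-\rho)\mathcal E(f_i)$. Also $0\le P_\rho f_i\le\kappa^{1/4}$, because $P_\rho$ is an averaging operator. Hence
$$\begin{aligned}\|p_i^2-f_i^2\|_2&\le\|p_i-P_\rho f_i\|_4\,\|p_i+P_\rho f_i\|_4+2\kappa^{1/4}\|P_\rho f_i-f_i\|_2\\&\le\frac{3\sqrt\kappa}k+2\kappa^{1/4}\sqrt{(1-\rho)\mathcal E(f_i)}.\end{aligned}$$
By Lemma 4,
$$X:=\sum_i\|p_i^2-f_i^2\|_2^2\le\kappa d\left(\frac{18}{k^2}+4(1-\rho)\right).$$

Let $\bar T_i(z_{<i})$ be the average of $T_i^*$ over $z_i$, and let $a_i$ be its Hermite truncation at degree $k$. Averaging over $z_i$ only deletes Hermite terms, so $\|a_i-\bar T_i\|_2^2\le\mathcal E(T_i^*)/k$. Define
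$$S_i=\tfrac12z_i+a_i+\mathcal I_i[p_i^2].$$
This flow lies in the degree-$k$ skip family, with $Q_i$ the outer product of the coefficient vector of $p_i$ with itself. By Eq. (5) and the bound $\|p_i\|_2\le\frac32\kappa^{1/4}$, its parameter satisfies
$$\|w\|^2=\sum_i\left(\|a_i\|_2^2+\|p_i\|_2^4\right)\le4\kappa^2d+6\kappa d\le16\kappa^2d.$$

It remains to bound $\mathrm{KL}(S)$. The function $S_i-T_i^*$ has $z_i$-average $a_i-\bar T_i$ and $z_i$-derivative $p_i^2-f_i^2$. The Gaussian Poincaré inequality in $z_i$ and Lemma 4 therefore give
$$\|S-T^*\|_2^2\le\kappa d/k+X.$$
Moreover, $\psi(r)\le(r-1)^2/r$ and $\tau_iD_iS\ge\frac12$, so $\psi(D_iS/\tau_i)\le2(p_i^2-f_i^2)^2$. Lemma 3 now yields
$$\mathrm{KL}(S)\le\frac{\kappa d}{2k}+\frac52X\le\kappa d\left(\frac{23}k+20\Big(\frac{2\log k}k\Big)^{2/3}\right)\le60\,\kappa d\Big(\frac{\log k}k\Big)^{2/3}.\qquad∎$$

### 7.4 Proof of Corollary 2

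Let $k\ge2$ be the smallest integer with $k/\log k\ge(120\kappa/\epsilon)^{3/2}$. By Theorem 3, the restricted skip family contains a flow with $\mathrm{KL}(S)\le\epsilon d/2$.

The matrices $\Phi$ and $\Phi'$ have at most $2d(d+1)^{2k}$ columns, each with at most one nonzero entry. That entry is a Hermite polynomial of degree at most $k$, a product of two such polynomials, or $\mathcal I_i$ of such a product. By hypercontractivity, $\|p\|_4\le3^{\deg(p)/2}\|p\|_2$ for every polynomial $p$. By the Poincaré inequality, $\|\mathcal I_i[p]\|_2\le\|p\|_2$. Hence every entry has $L^4$ norm at most $3^{2k+1}$.

Assumption 2 thus holds with $B=B_0(2d)^{O(k)}$. With $R=4\kappa\sqrt d$, the error term in Theorem 2 is at most $\epsilon d/2$ once $N\ge640^2\kappa^4B^4/\epsilon^2$. Since $\kappa^4/\epsilon^2\le k^4$, the claim follows. ∎

### 7.5 Proof of Theorem 4

We hide a Gaussian tensor of order $k$ in the potential. Each query reveals only $d+1$ linear measurements of it.

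**The hard instances.** Let $n=\lfloor d/k\rfloor\ge8k$, and let $x^1,\dots,x^k\in\mathbb R^n$ be disjoint blocks of coordinates of $x$. Fix a smooth positive function $\chi$ on $[0,\infty)$ that is constant near $0$, satisfies $\chi(t)\ge t$, and equals $t$ for $t\ge\frac12$. Set $\sigma(y)=y/\chi(\|y\|)$ on $\mathbb R^n$.

Then $\sigma(0)=0$, $\|\sigma\|\le1$, and $\sigma$ commutes with orthogonal transformations. Its first and second derivatives along a unit vector $v$ have norm at most $C$. To see this, restrict to a plane containing $y$ and $v$. There $\sigma$ is one fixed smooth map on $\mathbb R^2$, homogeneous of degree zero outside a disc.

For $J\in(\mathbb R^n)^{\otimes k}$, viewed as a multilinear form, and for $\beta>0$ chosen below, define
$$H_J(x)=\beta\sqrt n\;J\big(\sigma(x^1/\sqrt n),\dots,\sigma(x^k/\sqrt n)\big),\qquad\pi_J\propto e^{-\|x\|^2/2-H_J(x)}.$$
Let $\|J\|_{\rm inj}$ be the maximum of $|J|$ over $k$-tuples of unit vectors. By the product rule, for every $x$ and $v$,
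$$|v^\top\nabla^2H_J(x)v|\le\frac{C\beta}{\sqrt n}\|J\|_{\rm inj}\Big(\sum_j\|v^j\|\Big)^2\le\frac{C\beta k}{\sqrt n}\|J\|_{\rm inj}\|v\|^2.$$

Draw $J$ with independent $N(0,1)$ entries. The unit sphere has a $\frac1{2k}$-net of size at most $(5k)^n$, and $\|J\|_{\rm inj}$ is at most twice the maximum of $|J|$ over tuples from this net. A union bound gives $\|J\|_{\rm inj}\le C\sqrt{nk\log k}$ with probability at least $0.95$. Choose $\beta^2=c/(k^3\log k)$, with $c$ small enough that this event implies
$$\sup_x\|\nabla^2H_J(x)\|\le\tfrac12. \tag{7}$$

Call $J$ *good* if Eq. (7) holds and $\|J\|_F^2\ge n^k/2$. By Chebyshev's inequality the second condition fails with probability at most $8/n^k\le1/32$, so $J$ is good with probability at least $0.9$. For good $J$, the potential has Hessian between $\frac12I$ and $\frac32I$, and its gradient vanishes at the origin. After a fixed rescaling of $x$, which does not affect KL divergences, $\pi_J$ is $3$-conditioned.

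**The size of the perturbation.** Let $y\sim N(0,I_n/n)$. By orthogonal symmetry, there are scalars $a,b,b'$ such that
$$\mathbb E[\sigma_i\sigma_j]=\frac an\delta_{ij},\qquad\mathbb E\langle\nabla\sigma_i,\nabla\sigma_j\rangle=b\,\delta_{ij},\qquad\mathbb E\langle\nabla^2\sigma_i,\nabla^2\sigma_j\rangle=b'\delta_{ij},$$
where all functions are evaluated at $y$. The bounds on $\sigma$ and its derivatives give $a\le1$, $b\le C$ and $b'\le Cn$.

With probability at least $1-4/n$ we have $\frac14\le\|y\|^2\le\frac74$. On this event $\|\sigma\|=1$ and $\sum_i\|\nabla\sigma_i\|^2=(n-1)/\|y\|^2$. Since $n\ge8k\ge16$, it follows that $a^k\ge\frac12$ and $b\ge\frac13$.

The blocks are independent under $\gamma$. Hence, for every fixed $J$,
$$Y(J):=\mathbb E_\gamma\|\nabla H_J\|^2=\Lambda\,\frac{\|J\|_F^2}{n^k},\qquad\Lambda:=\beta^2kn\,b\,a^{k-1}\ge\frac{c\,d}{k^3\log k}.$$
The same calculation, applied to the off-diagonal and diagonal blocks of the Hessian, gives
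$$\mathbb E_\gamma\|\nabla^2H_J\|_F^2=\left(\frac{(k-1)b}a+\frac{b'}{nb}\right)Y(J)\le Ck\,Y(J).$$

Let $A(J)=\mathrm{KL}(\gamma\|\pi_J)=\mathbb E_\gamma H_J+\log\mathbb E_\gamma e^{-H_J}$. We claim that Eq. (7) implies
$$c\,Y(J)/k\le A(J)\le Y(J). \tag{8}$$

The upper bound is the log-Sobolev inequality of Bakry and Émery (1985). It states that $\mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\mathbb E_\mu\|\nabla\log(d\mu/d\pi)\|^2$ when the potential of $\pi$ is $\alpha$-strongly convex. Here $\alpha=\frac12$.

For the lower bound, write $H=H_J$ and fix $s\in(0,1]$. The map $z\mapsto z-s\nabla H(z)$ is a diffeomorphism. Changing variables by this map and applying Jensen's inequality gives
$$\log\mathbb Ee^{-H}\ge\mathbb E\left[-H(z-s\nabla H)+s\langle z,\nabla H\rangle-\tfrac{s^2}2\|\nabla H\|^2+\log\det(I-s\nabla^2H)\right].$$
By Eq. (7),
$$-H(z-s\nabla H)\ge-H(z)+\left(s-\tfrac{s^2}4\right)\|\nabla H\|^2,$$
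$$\log\det(I-s\nabla^2H)\ge-s\,\mathrm{tr}\,\nabla^2H-s^2\|\nabla^2H\|_F^2.$$
Since $\mathbb E\langle z,\nabla H\rangle=\mathbb E\,\mathrm{tr}\,\nabla^2H$, we obtain $A(J)\ge(s-Cks^2)Y(J)$ with $C\ge1$. Taking $s=1/(2Ck)$ proves Eq. (8).

**Two indistinguishable targets.** Fix the algorithm's randomness, and extend its behavior arbitrarily to tensors that are not good. Each query reveals at most $d+1$ linear functionals of $J$, determined by the earlier answers. Orthonormalize them as they arrive, and reveal extra ones if necessary, so that there are exactly $m=N(d+1)\le n^k$ in total.

Write $J=J_\parallel+J_\perp$, where $J_\parallel$ is the projection onto the revealed directions. By induction on the number of measurements, the revealed coordinates are independent standard Gaussians. Given them, $J_\perp$ is a standard Gaussian on the orthogonal complement. Consequently $\mathbb E\|J_\parallel\|_F^2=m$. Moreover, $J'=J_\parallel-J_\perp$ has the same law as $J$ and leads to the same output $q$.

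With probability at least $0.7$, both $J$ and $J'$ are good and $\|J_\parallel\|_F^2\le10m$. In that case $J_\parallel=(J+J')/2$ also satisfies Eq. (7). Since $H_J$ is linear in $J$, Eq. (8) gives
$$\begin{aligned}\mathrm{KL}(q\|\pi_J)+\mathrm{KL}(q\|\pi_{J'})&=2\,\mathrm{KL}(q\|\pi_{J_\parallel})+A(J)+A(J')-2A(J_\parallel)\\&\ge\frac{c\Lambda}k-\frac{20\Lambda m}{n^k}.\end{aligned}$$
If the constant in the bound on $N$ is small enough, the right side is at least $c\Lambda/(2k)$. One of the two divergences is then at least $c\Lambda/(4k)$.

The pairs $(J,q)$ and $(J',q)$ have the same law. So with probability at least $0.35$, the tensor $J$ is good and $\mathrm{KL}(q\|\pi_J)\ge c\Lambda/(4k)$. Averaging over the algorithm's randomness, some fixed good $J$ causes this error with probability at least $1/3$. The lower bound on $\Lambda$ completes the proof. ∎

## References

- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
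- V. Bogachev, A. Kolesnikov, and K. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 2005.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 2000.
- N. De Cao, W. Aziz, and I. Titov. Block neural autoregressive flow. *UAI*, 2019.
- M. Diao, K. Balasubramanian, S. Chewi, and A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*, 2023.
- J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- J. Domke, R. Gower, and G. Garrigos. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.
- R. Dwivedi, Y. Chen, M. Wainwright, and B. Yu. Log-concave sampling: Metropolis-Hastings algorithms are fast. *JMLR*, 2019.
- T. El Moselhy and Y. Marzouk. Bayesian inference with optimal maps. *Journal of Computational Physics*, 2012.
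- J. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *Journal of Functional Analysis*, 1989.
- A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.
- P. Jaini, K. Selby, and Y. Yu. Sum-of-squares polynomial flow. *ICML*, 2019.
- Y. Jiang, S. Chewi, and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. *COLT*, 2024.
- K. Kim, J. Oh, K. Wu, Y.-A. Ma, and J. Gardner. On the convergence of black-box variational inference. *NeurIPS*, 2023.
- S. Kim, R. Ma, D. Mesa, and T. Coleman. Efficient Bayesian inference methods via convex optimization and optimal transport. *ISIT*, 2013.
- D. Kingma, T. Salimans, R. Jozefowicz, X. Chen, I. Sutskever, and M. Welling. Improved variational inference with inverse autoregressive flow. *NIPS*, 2016.
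- A. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. *Theory of Probability and Its Applications*, 2013.
- A. Kolesnikov and M. Röckner. On continuity equations in infinite dimensions with non-Gaussian reference measure. *Journal of Functional Analysis*, 2014.
- A. Kucukelbir, D. Tran, R. Ranganath, A. Gelman, and D. Blei. Automatic differentiation variational inference. *JMLR*, 2017.
- M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
- H. Lee, C. Pabbaraju, A. Sevekari, and A. Risteski. Universal approximation using well-conditioned normalizing flows. *NeurIPS*, 2021.
- Y. Marzouk, T. Moselhy, M. Parno, and A. Spantini. Sampling via measure transport: An introduction. *Handbook of Uncertainty Quantification*, 2016.
- M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publications mathématiques de l'IHÉS*, 2014.
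- J. Park, U. Jang, and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
- D. Rezende and S. Mohamed. Variational inference with normalizing flows. *ICML*, 2015.
- K. Shah, A. Deshpande, and N. Goyal. Learning and generalization in overparameterized normalizing flows. *AISTATS*, 2022.
- O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
- M. Titsias and M. Lázaro-Gredilla. Doubly stochastic variational Bayes for non-conjugate inference. *ICML*, 2014.
- K. Vaidyan, A. Alacaoglu, and M. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.
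- F. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *Journal of Functional Analysis*, 1979.
- J. Zech and Y. Marzouk. Sparse approximation of triangular transports, Parts I and II. *Constructive Approximation*, 2022.
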